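\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\ND{\mathcal{N}}
\def\cE{\mathcal{E}}
\def\Var{\operatorname{Var}}
\def\tr{\operatorname{tr}}
\def\argmin{\operatorname*{argmin}}
\def\TV{d_{\mathrm{TV}}}
\def\HS{\mathrm{HS}}
\def\thetah{\widehat{\theta}}
\def\thetat{\widetilde{\theta}}
\def\thetas{\theta^{*}}

\begin{document}

\title[Gaussian approximation for nonsmooth convex models]{Gaussian approximation for nonsmooth convex location models and truncated Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimiser of a sum of $n$ i.i.d.\ convex losses of location type in $\R^p$. The loss is Lipschitz with sub-exponential increments and need not be differentiable. The data have a log-density with bounded Hessian, and the Fisher matrix is nondegenerate. We prove that the minimiser, with ties broken equivariantly, is Gaussian in total variation up to an error $p/\sqrt n$, times a fixed power of $\log n$ and of the constant in these assumptions. Under an arbitrary convex penalty with domain of diameter at most $n$, the same quantity, if below one, bounds the $W_1$ distance to the penalized Gaussian model. The order $p/\sqrt n$ cannot be improved. For $W_1$ barycenters with $p$ Fourier modes we obtain a bound that does not contain the regularisation parameter and covers the unregularised case.
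\end{abstract}

\maketitle

\section{Introduction}

The Wasserstein distance of order one compares two measures through their integrals of Lipschitz functions. Buzun \cite{Buzun} adds a Dirichlet term, weighted by a probability density $G$, to this dual problem:
\begin{equation}\label{Wreg}
\widetilde W_1(\mu,\nu)=\max_{|\nabla f|\le1}\Big\{\int f\,d(\mu-\nu)-\varepsilon\int|\nabla f|^2G\,dx\Big\}.
\end{equation}
The barycenter of random measures $\mu_1,\dots,\mu_n$ minimises $\sum_i\widetilde W_1(\mu,\mu_i)$. For $\varepsilon=0$ it is the Wasserstein median \cite{CCE}. In Fourier coordinates this is a location problem
\[
\thetah=\argmin_\theta\sum_{i=1}^n l(\theta-X_i)
\]
with a convex Lipschitz loss $l$. The Gaussian approximation in \cite{Buzun} follows \cite{Spokoiny}: the estimator is written as a sum of independent vectors plus a remainder. The bound for the remainder contains the factor $1/\varepsilon$, which comes from the second derivative of $l$. The remark after Theorem 4.3 of \cite{Buzun} identifies this factor as the weak point of the theory.

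No argument that passes through the size of the remainder can remove it. Already for $l(y)=|y|$ on the line, the remainder of $\sqrt n\,\thetah$ has order $n^{-1/4}$ \cite{Kiefer}. The general Berry--Esseen bounds for nonlinear statistics \cite{ShaoZhang,CYZ} contain the mean size of this remainder, and the recent dimension-free bounds for sums \cite{Ling,Zhilova} concern only the linear term. The obstacle has been overcome for a scalar parameter \cite{BBG}. The closest earlier result is due to Portnoy \cite{Portnoy}, who obtains the rate $n^{-1/2}\log^{3/2}n$ for regression quantiles in fixed dimension from an explicit formula for their density. In growing dimension, He and Shao \cite{HeShao} prove normality of linear functionals for discontinuous scores when $p^3\log^2p=o(n)$. Larger dimensions are treated in \cite{Louart}, for smooth losses and one-dimensional projections. For penalized and constrained estimators the limit law in fixed dimension is described in \cite{Geyer,KnightFu}.

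We show that smoothness of the data density can replace smoothness of the loss completely. Let $\kappa$ be the constant in Assumptions 1--3 below. They ask for a Lipschitz convex loss with sub-exponential increments, a log-density with bounded Hessian, and a nondegenerate Fisher matrix. Then, for a centred Gaussian vector $Z$ with the usual sandwich covariance and with ties broken equivariantly,
\[
\TV\big(\sqrt n(\thetah-\thetas),\,Z\big)\le(\kappa\log n)^C\frac{p}{\sqrt n}.
\]
Now add any convex penalty or constraint whose domain has diameter at most $n$, and let $\thetat$ solve the Gaussian quadratic problem with the same penalty. Then
\[
W_1\big(\sqrt n\,\thetah,\,\sqrt n\,\thetat\big)\le(\kappa\log n)^C\frac{p}{\sqrt n},
\]
provided that the right side is at most one. An example shows that the order $p/\sqrt n$ is attained. So, up to logarithms, $p^2\ll n$ is the critical dimension for this class of models when $\kappa$ is at most logarithmic.

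For barycenters restricted to $p$ Fourier modes the resulting bound has no factor $1/\varepsilon$ and holds at $\varepsilon=0$. Unlike \cite{Buzun}, we do not treat an infinite-dimensional parameter.

The proof replaces the losses one at a time by quadratic functions. Lindeberg's method has been used for optimisation problems before, for instance in \cite{KM}. Here the terms already replaced supply a Gaussian linear perturbation, and it makes the effect of the next replacement exactly computable. The same change of variables appears in the analysis of objective perturbation \cite{CMS}. We then transfer all second derivatives of the loss to the data density. This extends the integration by parts in Property 1 of \cite{Buzun}, and it uses the proximal map familiar from leave-one-out calculations \cite{EK}. Small displacements are converted into total variation by Fisher's conditioning on the configuration of the sample \cite{Fisher}.

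\textit{Statistical Application:} The total variation bound controls the coverage error of every confidence set constructed in the Gaussian model, whatever its shape. The assumptions also cover quantile and other robust regressions (Remark \ref{regr}). Estimation of the covariance is a separate question that we do not address.

Section \ref{main} states the theorems. Section \ref{slt} derives the basic properties of the model, and Section \ref{bc} checks the assumptions for barycenters. Section \ref{conv} bounds the terms that contain second derivatives of the loss. Section \ref{gar} carries out the replacement and proves the lower bound.

\section{The main result}\label{main}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms, and $\|\cdot\|_r$ for the $L^r$ norm.

\begin{definition}[Location model]
Let $(\omega_i,X_i)$, $1\le i\le n$, be i.i.d., with $n\ge3$. Here $\omega_i$ is an arbitrary covariate and $X_i\in\R^p$ has conditional density $q_{\omega_i}$. For a measurable loss $l$ put
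\[
l_i(\theta)=l(\omega_i,\theta-X_i),\qquad \bar l(\theta)=\E\{l_1(\theta)-l_1(0)\}.
\]
Let $R:\R^p\to(-\infty,\infty]$ be a non-random proper lower semicontinuous convex penalty. The empirical and reference parameters are
\[
\thetah\in\argmin\Big\{\sum_{i=1}^nl_i+R\Big\},\qquad\thetas\in\argmin\{n\bar l+R\}.
\]
We suppose that $\thetas$ exists and that $\thetah$ is measurable. Set
\[
H=\nabla^2\bar l(\thetas),\qquad V=\Var\nabla l_1(\thetas).
\]
\end{definition}

The following conditions involve one constant $\kappa\ge2$. The first two imply that $H$ and $V$ exist.

\smallskip
\noindent\textbf{Assumption 1:} Each function $l(\omega,\cdot)$ is convex and $\kappa\sqrt p$-Lipschitz, and
\[
\E\exp\big\{|l_1(\thetas+v)-l_1(\thetas)|/\kappa\big\}\le2\quad\text{for all }|v|\le1.
\]
\textbf{Assumption 2:} Each $q_\omega$ is positive and $C^2$, and $-B_\omega\preceq\nabla^2\log q_\omega\preceq B_\omega$ everywhere, where
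\[
\tr B_\omega\le\kappa^2p,\qquad\E(v^TB_\omega v)^4\le\kappa^8\quad\text{for all }|v|=1.
\]
\textbf{Assumption 3:} $H\succeq\kappa^{-1}I$.

\begin{definition}[Gaussian model]
For $\xi\sim\ND(0,nV)$ let
\[
\thetat=\argmin_\theta\Big\{\frac n2(\theta-\thetas)^TH(\theta-\thetas)+\big(n\nabla\bar l(\thetas)-\xi\big)\cdot\theta+R(\theta)\Big\}.
\]
\end{definition}

In the next two theorems $C$ is an absolute constant and
\[
\diamondsuit=(\kappa\log n)^C\,\frac p{\sqrt n}.
\]
When $R=0$ we call $\thetah$ \emph{equivariant} if adding $h$ to all $X_i$ adds $h$ to $\thetah$. This is required only when the set of minimisers is nonempty and bounded. Otherwise $\thetah$ may be any point. A unique minimiser is equivariant, and so is the centroid of the set of minimisers.

\begin{theorem}\label{thTV}
Let Assumptions 1--3 hold, let $R=0$, and let $\thetah$ be equivariant. Then
\[
\TV\big(\sqrt n(\thetah-\thetas),\ \ND(0,H^{-1}VH^{-1})\big)\le\diamondsuit.
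\]
\end{theorem}

\begin{theorem}\label{thW}
Let Assumptions 1--3 hold, let the domain of $R$ have diameter at most $n$, and let $\diamondsuit\le1$. Then for every choice of $\thetah$
\[
W_1\big(\sqrt n\,\thetah,\ \sqrt n\,\thetat\big)\le\diamondsuit.
\]
\end{theorem}

\begin{theorem}\label{thLow}
There are absolute constants $c,n_0>0$ with the following property. For $n\ge n_0$ and $2\le p\le\sqrt n$ there are a model satisfying Assumptions 1--3 with $\kappa\le c^{-1}\log n$ and a $1$-Lipschitz function $f:\R^p\to[0,1]$ such that
\[
\E f(\sqrt n\,\thetah)-\E f(\sqrt n\,\thetat)\ge c\,p/\sqrt n.
\]
One may take either $R=0$ or the constraint $|\theta|\le n/2$.
\end{theorem}

\begin{remark}\label{regr}
Regression with loss $\rho(y-x\cdot\theta)$ is a location model. Let $\omega$ contain $x$ and put $l(\omega,u)=\rho(-x\cdot u)$. Take $X=xy/|x|^2+X^\perp$, where $X^\perp$ is an independent standard normal vector in $x^\perp$ (and $X=X^\perp$ if $x=0$). If the conditional log-density of $y$ is $C^2$ with second derivative in $[-b,b]$, one may take $B_\omega=bxx^T+I$. Suppose that $\rho$ is convex and Lipschitz, $|x|=O(\sqrt p)$, the marginals of $x$ are uniformly sub-exponential, and $H$ is uniformly nondegenerate. Then $\kappa$ does not depend on $p$ or $n$.
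\end{remark}

We turn to barycenters on the torus $\R^d/\mathbb Z^d$. Let $\psi_1,\dots,\psi_p$ be distinct functions from the list $2\sqrt2\pi|m|\cos(2\pi m\cdot x)$, $2\sqrt2\pi|m|\sin(2\pi m\cdot x)$, where $m\in\mathbb Z^d\setminus\{0\}$ is taken up to sign. Put
\[
\phi_\theta=1+\sum_{k\le p}\theta_k\psi_k,\qquad\Theta=\{\theta:\phi_\theta\ge0\}.
\]
Write i.i.d.\ measures of unit mass as $\mu_i=\phi_{X_i}dx+\omega_i$, where $\omega_i$ collects the remaining modes, and take $l_i(\theta)=\widetilde W_1(\phi_\theta\,dx,\mu_i)$. The \emph{unconstrained} barycenter has $R=0$. A \emph{constrained} barycenter has $R=\infty$ outside $\Theta$ and any convex penalty inside, for instance one of those in \cite{BCP}.

\begin{theorem}\label{thBar}
Let $\varepsilon\ge0$ and $H\succeq C_DI$ with $C_D>0$.

(a) If $\|\nabla^2\log q_\omega\|\le C_q^2$ everywhere, then Theorem \ref{thTV} holds for the unconstrained barycenter and Theorem \ref{thW} for the constrained one, with $\kappa=\max\{2,C_q,1/C_D\}$.

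(b) Let $X_i$ be independent of $\omega_i$ and have a compactly supported $C^2$ density $q$. Suppose that for some $a>0$
\begin{equation}\label{bump}
|\nabla\log q|^2+\|\nabla^2\log q\|\le a(1+|\log q|)^a\quad\text{on }\{q>0\}.
\end{equation}
Then both conclusions hold for $n\ge C'$ with $\diamondsuit=(\log n)^{C'}/\sqrt n$, where $C'$ depends only on $p$, $q$ and $C_D$.
\end{theorem}

In part (a) the coefficients are unbounded, so the $\mu_i$ are signed measures, as when densities are observed with noise. Part (b) allows probability measures, and the standard bump function satisfies \eqref{bump}. The constants $C_D$ and $C_q$ depend on $p$, so we do not claim that $p^2\ll n$ is the critical dimension for barycenters.

\section{Statistical learning theory}\label{slt}

\subsection{General approach}

Put $\Lambda=\kappa\log n\ge2$. The notation $a\lesssim b$ means $a\le\Lambda^cb$ with an absolute constant $c$. An event is \emph{rare} if its probability is $O(n^{-100})$. We use two large absolute constants $C_1,C_2$ and suppose that
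\begin{equation}\label{regime}
k_0=\lceil\Lambda^{C_1}p\rceil,\qquad p/\sqrt n\le\Lambda^{-C_2}.
\end{equation}
The inequality costs nothing in Theorems \ref{thTV} and \ref{thW}, since we take $C\ge C_2$. The constant $C_1$ makes certain quantities $\lesssim\sqrt{p/k}$ small for $k\ge k_0$, and their implied constants do not depend on $C_1$. The constant $C_2$ is chosen last. In particular $k_0\le n/2$.

Translate $\thetas$ to the origin and put $Y_i=\thetas-X_i$, so that $l_i(\theta)=l(\omega_i,Y_i+\theta)$. Assumption 1 gives $|\nabla\bar l(0)|\le\kappa$. We move this linear term from the losses to the penalty, which at most triples $\kappa$ and changes neither $\thetah$ nor $\thetat$. Thus we may suppose
\[
\nabla\bar l(0)=0,\qquad R\ge R(0)=0.
\]
We drop $\omega$ and $i$ from the notation when possible. In Sections \ref{slt}, \ref{conv} and \ref{gar}, $q$ is the conditional density of $Y$, and
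\[
s(x)=-\nabla\log q(x),\qquad s=s(Y),\qquad\varrho=\frac1{\kappa\sqrt p}.
\]
Assumption 2 and Taylor's formula give
\begin{equation}\label{shift}
\begin{gathered}
q(x+z)\le q(x)\exp\{|z\cdot s(x)|+z^TBz/2\},\\
|v\cdot s(x+z)|\le|v\cdot s(x)|+(v^TBv\;z^TBz)^{1/2}.
\end{gathered}
\end{equation}

\begin{lemma}\label{moments}
Let $a,v$ be unit vectors.

(a) $\E(e^{h\cdot s}\mid\omega)\le e^{h^TBh/2}$ for all $h$. Moreover $\|v\cdot s\|_8\lesssim1$ and $\E e^{\varrho^2|s|^2/4}\le\sqrt2$.

(b) There is a variable $N_{a,v}=N_{a,v}(\omega,Y)$ with $\E e^{N_{a,v}/(4\kappa)}\le14$ such that
\[
|v\cdot w|\le N_{a,v}\quad\text{for all }w\in\partial l(Y+ta+z),\ |t|\le1/2,\ |z|\le\varrho.
\]
\end{lemma}

\begin{proof}
(a) Integrate $q(x-h)\ge q(x)\exp\{h\cdot s(x)-h^TBh/2\}$ over $x$. This gives the first claim, and the second follows by Assumption 2. Averaging the first claim over $h\sim\ND(0,\varrho^2I/2)$ gives $\E e^{\varrho^2|s|^2/4}\le\E\det(I-\varrho^2B/2)^{-1/2}\le\sqrt2$.

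(b) Let $\Delta$ be the maximum of $|l(Y+u)-l(Y)|$ over $u=\pm a/2\pm v/2$. Then $\E e^{\Delta/\kappa}\le8$. By convexity and central symmetry, $|l(Y+u)-l(Y)|\le\Delta$ on the convex hull of these points. Hence
\[
\pm v\cdot w/2\le l(Y+ta+z\pm v/2)-l(Y+ta+z)\le2\Delta+2,
\]
and we take $N_{a,v}=4\Delta+4$.
\end{proof}

Since $q\in W^{2,1}$, for bounded measurable $f$ the function $\theta\mapsto\E f(\omega,Y+\theta)$ is $C^2$, and
\begin{equation}\label{score}
\nabla_\theta\,\E f(\omega,Y+\theta)=\E\{f(\omega,Y+\theta)\,s\}.
\end{equation}

\begin{lemma}\label{popul}
We have $\|H\|,\|V\|,\|V^{-1}\|\lesssim1$, and $\|\nabla^2\bar l(\theta)-H\|\lesssim|\theta|$ for $|\theta|\le\varrho$.
\end{lemma}

\begin{proof}
By \eqref{score}, $H=\E\{\nabla l(Y)s^T\}$. So Lemma \ref{moments} bounds $\|H\|$ and $\|V\|$. For unit $v$ we have $\kappa^{-2}\le(v^THv)^2\le v^TVv\,\|v\cdot s\|_2^2$, which bounds $\|V^{-1}\|$. The third derivative of $\bar l$ is $\E\{\nabla l(Y+\theta)\otimes(ss^T+\nabla^2\log q(Y))\}$. On unit vectors it is $\lesssim1$ by H\"older's inequality.
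\end{proof}

Fix $\varrho_0\le\varrho/3$ with $p^{-1/2}\lesssim\varrho_0$ such that $\nabla^2\bar l\succeq I/(2\kappa)$ on the ball $|\theta|\le3\varrho_0$. By \eqref{regime}, the quantities $\lesssim\sqrt{p/n}$ that appear below are smaller than $\varrho_0$.

\subsection{Local convexity}

The empirical loss may be piecewise linear. Nevertheless it is strongly convex at all scales above $p/n$.

\begin{lemma}\label{coarse}
Let $F(\theta)=\sum_{i>m}l_i(\theta)+\frac j2\theta^TH\theta$, where $m,j\in\{0,\dots,n\}$ and $n/2\le n-m+j\le n$. Outside a rare event determined by $F$, we have $|\nabla F(0)|\lesssim\sqrt{np}$ and the following holds. Let $P$ be proper convex and $\Psi$ finite convex. Let $\theta$ minimise $F+P$ with $|\theta|\le\varrho_0$, and let $\theta'$ minimise $F+P+\Psi$. Then for every $b\in\partial\Psi(\theta)$
\begin{equation}\label{stab}
\min\{|\theta'-\theta|,\varrho_0\}\lesssim(p+|b|)/n.
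\end{equation}
\end{lemma}

\begin{proof}
The gradient bound follows from $\E|\nabla F(0)|^2\le n\kappa^2p$ and the bounded differences inequality. Let $r=\Lambda^cp/n$ with $c$ large. For $|\theta|\le2\varrho_0$ and unit $v$ put
\[
D_i=\{l_i(\theta+rv)+l_i(\theta-rv)-2l_i(\theta)\}/r.
\]
Then $0\le D_i\le2N_{v,v}(\omega_i,Y_i)$ and $\E D_i\ge r/(2\kappa)$. By Lemma \ref{moments}(b), $\E\min(D_i,40\Lambda)\ge r/(4\kappa)$. Each of the $j$ quadratic terms contributes at least $r/\kappa$ to the corresponding quotient for $F$. By Chernoff's bound this quotient is at least $nr/(16\kappa)$, except with probability $\exp\{-nr/(2560\kappa\Lambda)\}$.

The quotient is $n^3$-Lipschitz in $(\theta,v)$. A union bound over an $n^{-5}$-net, of size $n^{O(p)}$, shows that outside a rare event it is at least $nr/(32\kappa)$ for all $(\theta,v)$. So the slope of $F$ grows by at least $nr/(32\kappa)$ along every segment of length $2r$ in the ball $|\theta|\le2\varrho_0$.

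Along the segment from $\theta$ to $\theta'$, the slope of $F+P+\Psi$ starts at no less than $-|b|$ and ends at no more than $0$. All three summands are convex. Therefore
\[
\frac n{64\kappa}\big(\min\{|\theta'-\theta|,\varrho_0\}-2r\big)\le|b|.\qedhere
\]
\end{proof}

The origin minimises $F+R-\nabla F(0)\cdot\theta$. So on the same event \eqref{stab} gives
\begin{equation}\label{local}
|\theta'|\lesssim\sqrt{p/n}\quad\text{if $\theta'$ minimises }F+R+\Psi\text{ and }|\nabla\Psi(0)|\lesssim\sqrt{np}.
\end{equation}
Such minimisers exist, because the radial slope of $F+\Psi$ is positive on the sphere $|\theta|=\varrho_0$.

\subsection{Integration by parts}

We will use the following standard bounds twice: for a Gaussian vector, and for a common translation of the sample.

\begin{lemma}\label{div}
Let $h\in\R^p$ have density $e^{-U}$, where $U\in C^2$ and $\|\nabla^2U\|\le\beta$. Then $\TV(h,h+z)\le\sqrt\beta|z|$ for every $z$. If $A$ is a Lipschitz vector field vanishing outside a compact set $S$ and $g\in C^1$, then for every constant $c$
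\[
|\E\,\nabla g(h)\cdot A(h)|\le\|(g(h)-c)1_S(h)\|_2\,\big(\beta\,\E|A(h)|^2+\E\|\nabla A(h)\|_{\HS}^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
As in Lemma \ref{moments}(a), $\nabla U(h)$ is centred. So $\E\{U(h+z)-U(h)\}\le\beta|z|^2/2$, and Pinsker's inequality gives the first claim. Put $\delta A=A\cdot\nabla U-\operatorname{div}A$. Then $\E\,\nabla g\cdot A=\E(g-c)\delta A$. For smooth $A$ we have $\partial_i\delta A=\delta(\partial_iA)+(\nabla^2U\,A)_i$, whence
\[
\E(\delta A)^2=\E\,A\cdot\nabla\delta A=\E\,A^T\nabla^2U\,A+\E\tr(\nabla A)^2.
\]
Apply the Cauchy--Schwarz inequality, and mollify $A$ in the general case.
\end{proof}

\section{Barycenters model}\label{bc}

Here we deduce Theorem \ref{thBar} from Theorems \ref{thTV} and \ref{thW}, in the notation of Section \ref{main}.

\smallskip
\noindent\textbf{Property 1:} By \eqref{Wreg}, the barycenter loss is $l_i(\theta)=l(\omega_i,\theta-X_i)$ with
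\[
l(\omega,y)=\max_{|\nabla f|\le1}\Big\{\sum_{k\le p}y_k\int f\psi_k\,dx-\int f\,d\omega-\varepsilon\int|\nabla f|^2G\,dx\Big\}.
\]
Parseval's identity gives $\sum_k(\int f\psi_k)^2\le\int|\nabla f|^2\le1$. So $l(\omega,\cdot)$ is convex and $1$-Lipschitz for every $\varepsilon\ge0$, and Assumption 1 holds with $\kappa=2$.

\smallskip
\noindent\textbf{Property 2:} If $\phi_\theta\ge0$, then $|\theta_k|\le\sqrt2/(2\pi)$ for all $k$. So $\Theta$ has diameter at most $\sqrt p$.

\smallskip
\noindent\textbf{Property 3:} Let $q$ be as in part (b), and let $\varphi$ be the standard normal density. Put $\tau=n^{-2}$, $q_\tau=(1-\tau)q+\tau\varphi$ and $\alpha=(1-\tau)q/q_\tau$. On $\{q>0\}$
\[
\nabla^2\log q_\tau=\alpha\nabla^2\log q-(1-\alpha)I+\alpha(1-\alpha)(\nabla\log q+x)^{\otimes2},
\]
and outside the support of $q$ this Hessian is $-I$. Since $\alpha\le\min\{1,O(n^2q)\}$, condition \eqref{bump} gives $\|\nabla^2\log q_\tau\|=O(\log^an)$ everywhere.

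\smallskip
\noindent\textbf{Proof of Theorem \ref{thBar}.} Part (a) follows from Properties 1 and 2 with $B_\omega=C_q^2I$.

In part (b) constants may depend on $p,q,C_D$. Since $q\in C^2$ has compact support and $|\nabla l|\le1$, the functions $\nabla\bar l$, $\nabla^2\bar l$ and $\Var\nabla l_1$ are bounded and Lipschitz in $\theta$. The argument of Lemma \ref{popul} bounds $V$ from below, because $q$ has finite Fisher information.

Replacing $q$ by $q_\tau$ changes these three functions by $O(\tau)$ uniformly. As $\bar l$ is strongly convex on a fixed ball around $\thetas$, it also changes $\thetas$, $\nabla\bar l(\thetas)$, $H$ and $V^{1/2}$ by $O(\tau)$. By strong convexity of the Gaussian model, the law of $\sqrt n\,\thetat$ moves by $O(\sqrt n\tau)$ in $W_1$. When $R=0$ this law is a nondegenerate Gaussian, and it moves by $O(\sqrt n\tau)$ in total variation.

The two samples can be coupled to agree with probability at least $1-1/n$. So the law of $\sqrt n\,\thetah$ moves by at most $1/n$ in total variation, and by $O(n^{-1/2})$ in $W_1$ in the constrained case. It remains to apply part (a) to $q_\tau$, using Property 3. \qed

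\begin{remark}
The constant $C_D$ need not deteriorate as $\varepsilon\to0$. In part (b), let $\omega_i=0$. Let $q$ be symmetric about a point $\theta_0$ that minimises $R$, with $q(\theta_0)>0$. Then we may take $\thetas=\theta_0$. The loss has a strict minimum at the origin, so it is not affine near the origin in any direction. Hence $H=\int l(\theta_0-x)\nabla^2q(x)\,dx$ is positive definite. It is continuous in $\varepsilon$, so one $C_D$ serves all $\varepsilon\in[0,1]$.
\end{remark}

\section{Infimal convolution}\label{conv}

In this section $l(\omega,\cdot)$ is smooth, but no bound on its second derivative is used. Let $k_0\le k\le n$ and $\Sigma=kV$. In Section \ref{gar} we fix radii
\[
\sqrt{kp}\le\rho_1\lesssim\sqrt{kp},\qquad\sqrt{p/n}\le\rho_2\lesssim\sqrt{p/n},
\]
with implied constants independent of $C_1$. Consider non-random parameters
\begin{equation}\label{range}
0\le t\le1,\qquad|\eta|\le2\rho_1,\qquad|\theta|\le2\rho_2,\qquad0\prec K\preceq(\kappa/k)I.
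\end{equation}
We compare two random convex functions,
\[
\chi_0(\theta)=l(Y+\theta),\qquad\chi_1(\theta)=\tfrac12\theta^TH\theta+\nabla l(Y)\cdot\theta.
\]
For $\chi=\chi_\iota$, $\iota=0,1$, put
\[
w=\nabla\chi(\theta),\qquad J=I+tK\nabla^2\chi(\theta),\qquad\cE=\exp\{-t\eta^T\Sigma^{-1}w-t^2w^T\Sigma^{-1}w/2\},
\]
\begin{equation}\label{fields}
u_\iota(\eta,\theta)=\E\{\cE w\},\qquad Z_\iota(\eta,\theta,K)=\E\{\cE\,(J^{-1}\det J-I)Kw\}.
\end{equation}

By \eqref{regime}, $|\theta|\le\varrho/2$ and $|H\theta|\le1$, so $|w|\le2\kappa\sqrt p$. Let $b$ be a unit vector parallel to $\Sigma^{-1}\eta$. Then
\begin{equation}\label{ratio}
|\log\cE|\le\epsilon\,(|b\cdot w|+1),\qquad\epsilon\lesssim\sqrt{p/k}.
\end{equation}
We choose $C_1$ so that $\epsilon\le1/(64\kappa)$, $\kappa^2\sqrt p/k\le\varrho/2$ and $\|H\|\kappa p/k\le1/2$. Lemma \ref{moments}(b) then gives, for unit $v$,
\begin{equation}\label{ratiomom}
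\|\cE\|_{16}\lesssim1,\qquad\|\cE-1\|_8\lesssim\sqrt{p/k},\qquad\|v\cdot w\|_8\lesssim1.
\end{equation}

\begin{lemma}\label{first}
In the range \eqref{range} the field $u=u_0-u_1$ satisfies
\[
|u|\lesssim\frac p{\sqrt{kn}},\qquad\|\partial_\eta u\|\lesssim\frac1k\sqrt{\frac pn},\qquad\|\partial_\theta u\|\lesssim\sqrt{\frac pk}.
\]
Also $|u_1|+\|\partial_\theta u_1\|+k\|\partial_\eta u_1\|\lesssim1$.
\end{lemma}

\begin{proof}
We differentiate $u_0$ by \eqref{score} and $u_1$ directly:
\[
\partial_\theta u_0=\nabla^2\bar l(\theta)+\E\{(\cE-1)ws^T\},\qquad
\partial_\theta u_1=(\E\cE)H-t\,\E\{\cE w(\eta+tw)^T\}\Sigma^{-1}H.
\]
Test these matrices on unit vectors and use \eqref{ratiomom} and Lemma \ref{popul}. Both differ from $H$ by $\lesssim\sqrt{p/k}$, which proves the third bound.

Next, $\partial_\eta u_\iota=-t\,\E\{\cE ww^T\}\Sigma^{-1}$. By the same two differentiation rules, this matrix and its derivative in any unit $\theta$-direction have norm $\lesssim1/k$. Finally $u(\eta,0)=0$ for all $\eta$, because $\nabla\chi_0(0)=\nabla\chi_1(0)$. Integration from $0$ to $\theta$ gives the first two bounds. The bounds for $u_1$ follow from the same formulas.
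\end{proof}

For $\chi_0$ the matrix $J$ is unbounded. Put
\[
\Gamma=\nabla^2l(Y+\theta)\,J^{-1},\qquad\text{so that}\qquad J^{-1}=I-tK\Gamma.
\]
The matrix $\Gamma$ is symmetric and positive semidefinite. For $t>0$ it is the Hessian of the infimal convolution of $l$ with $z^T(tK)^{-1}z/2$, at the point $Y+\theta+tKw$. The next lemma takes the place of the bound $1/\varepsilon$ in \cite{Buzun}.

\begin{lemma}\label{hess}
For $\chi=\chi_0$ and unit vectors $a,v_1,v_2$,
\[
\E\big\{\cE\det J\;a^T\Gamma a\;|v_1\cdot w|\,(1+|v_2\cdot w|+|v_2\cdot s|)\big\}\lesssim1.
\]
\end{lemma}

\begin{proof}
Condition on $\omega$ and integrate over $y=Y+\theta$, which has density $q(y-\theta)$. By convexity the map $y\mapsto z=y+tK\nabla l(y)$ is a diffeomorphism of $\R^p$. It satisfies $dz=\det J\,dy$ and $|z-y|\le\varrho/2$. As a function of $z$, the vector $w=\nabla l(y)$ has derivative $\Gamma$. So the conditional expectation is $\int\partial_a(a\cdot w)(z)f(z)\,dz$, where $\partial_a(a\cdot w)\ge0$ and
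\[
f(z)=q(y-\theta)\,\cE\,|v_1\cdot w|\,\big(1+|v_2\cdot w|+|v_2\cdot s(y-\theta)|\big).
\]
Put $\tau=\frac12(1+\sqrt{a^TBa})^{-1}$. Substitute $z=x+\lambda a$ and average over $|\lambda|\le\tau$. The integral of $\partial_a(a\cdot w)$ along this segment is at most $2N_{a,a}(\omega,x)$. Therefore
\[
\int\partial_a(a\cdot w)f\,dz\le\int\tau^{-1}N_{a,a}(\omega,x)\sup_{|\lambda|\le\tau}f(x+\lambda a)\,dx.
\]
For $z=x+\lambda a$, both $y$ and $y-\theta$ lie within $\varrho$ of $z$. So the vector $z'=y-\theta-x$ satisfies $z'^TBz'\le2\tau^2a^TBa+2\varrho^2\tr B\le3$. We bound $f$ by \eqref{shift}, \eqref{ratio} and Lemma \ref{moments}(b). Up to an absolute factor, the expectation in the lemma is then at most
\[
\E\Big\{\tau^{-1}N_{a,a}\;e^{\tau|a\cdot s|}\,e^{\varrho|s|}\,e^{\epsilon N_{a,b}}\,N_{a,v_1}\big(1+N_{a,v_2}+|v_2\cdot s|+(v_2^TBv_2)^{1/2}\big)\Big\}.
\]
Each of these seven factors has $L^8$ norm $\lesssim1$, by Assumption 2 and Lemma \ref{moments}.
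\end{proof}

\begin{lemma}\label{second}
In the range \eqref{range}, $|Z_\iota|\lesssim\tr K/k$ for $\iota=0,1$. The Lipschitz constants of $Z_\iota$ in $\theta$ and in $\eta$ are $\lesssim\tr K/k$ and $\lesssim\tr K/k^2$ respectively.
\end{lemma}

\begin{proof}
For $\chi_1$ the matrix $J=I+tKH$ is non-random and $\|J^{-1}\det J-I\|\lesssim\tr K$. So the claim follows from Lemma \ref{first}.

For $\chi_0$ we have
\[
J^{-1}\det J-I=\det J\,\big\{(1-\det(I-tK\Gamma))I-tK\Gamma\big\}.
\]
The eigenvalues of $tK\Gamma$ lie in $[0,1)$, so $0\le1-\det(I-tK\Gamma)\le\tr(K\Gamma)$. Let $K=\sum_m\lambda_ma_ma_m^T$ be the spectral decomposition. For unit $v$ write $Kv=|Kv|a_0$. Then
\begin{multline*}
|v^T(J^{-1}\det J-I)Kw|\\
\le\frac\kappa k\det J\sum_{m=1}^p\lambda_m\big\{a_m^T\Gamma a_m\,|a_0\cdot w|+(a_0^T\Gamma a_0+a_m^T\Gamma a_m)\,|a_m\cdot w|\big\}.
\end{multline*}
All directions here are non-random, so Lemma \ref{hess} gives $|v\cdot Z_0|\lesssim\tr K/k$.

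Now write $Z_0$ as an integral over $\omega$ and $y$ against $q(y-\theta)$. Differentiation in a unit direction $v_2$ multiplies the integrand by $v_2\cdot s$ in the case of $\theta$, and by $-t(\Sigma^{-1}v_2)\cdot w$ in the case of $\eta$. Lemma \ref{hess} covers both factors. Integration along segments gives the Lipschitz bounds.
\end{proof}

\section{Gaussian approximation}\label{gar}

We use one published theorem on sums.

\begin{lemma}[Theorem 1.1 in \cite{Zhai}]\label{zhai}
Let $w_1,\dots,w_m$ be i.i.d.\ centred vectors in $\R^p$ with covariance $V$ and $|w_i|\le b$. Then
\[
W_2\Big(\sum_{i\le m}w_i,\ \ND(0,mV)\Big)\le5\sqrt p\,b\,(1+\log m).
\]
\end{lemma}

\subsection{Intermediate models}

Let $w_i'$ be copies of $\nabla l_1(0)$ and let $\xi_k\sim\ND(0,kV)$, all independent of each other and of the data. For $k_0\le k\le j\le\min(2k,n)$ define
\[
\theta_{j,k}=\argmin_\theta\Big\{\sum_{i>j}l_i(\theta)+\frac j2\theta^TH\theta+\theta\cdot\sum_{k<i\le j}w_i'-\theta\cdot\xi_k+R(\theta)\Big\}.
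\]
Then $\theta_{n,n}$ has the law of $\thetat$. By strong convexity each $\theta_{j,k}$ has $L^2$ norm at most $n^3$, so rare events contribute negligibly to the expectations below.

\begin{lemma}\label{couple}
Outside a rare event, $|\thetah-\theta_{k_0,k_0}|\lesssim p/n$. Moreover $\theta_{j,k}$ and $\theta_{j,j}$ can be coupled so that $\E|\theta_{j,k}-\theta_{j,j}|\lesssim p/n$.
\end{lemma}

\begin{proof}
Let $F=\sum_{i>k_0}l_i$, and let $\theta^\circ$ be the minimiser of $F+R$ of least norm. Outside a rare event it exists and satisfies \eqref{local}. The two estimators in the first claim minimise $F+R+\Psi$, with
\[
\Psi=\sum_{i\le k_0}l_i\qquad\text{and}\qquad\Psi=\frac{k_0}2\theta^TH\theta-\theta\cdot\xi_{k_0}.
\]
In both cases $\Psi$ is independent of $\theta^\circ$. So outside a rare event $|\nabla\Psi(\theta^\circ)|\lesssim\sqrt{k_0p}+k_0|\theta^\circ|\lesssim p$. Now apply \eqref{stab}.

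For the second claim write $\xi_j=\xi_k+\xi'$. By Lemma \ref{zhai} we can couple $\xi'$ with the $w_i'$, independently of $\xi_k$ and the data, so that $\E|\xi'+\sum_{k<i\le j}w_i'|\lesssim p$. Apply \eqref{local}, and then \eqref{stab} with linear $\Psi$.
\end{proof}

When $R=0$ these bounds transfer to total variation. The translation
\begin{equation}\label{action}
Y_i\mapsto Y_i-h\ \text{ for all }i,\qquad\xi_k\mapsto\xi_k+jHh
\end{equation}
shifts the objective of $\theta_{j,k}$ by $h$, up to an additive constant. Condition on all other variables and on the orbit of \eqref{action}. The position $h$ on the orbit then has a density $e^{-U}$, proportional to the restriction of the joint density, with
\[
\|\nabla^2U\|\le\beta:=\Big\|\sum_{i\le n}B_{\omega_i}\Big\|+\frac{j^2}k\|H\|^2\|V^{-1}\|.
\]
We always have $\beta\le n^3$. Since $\|B\|\le\kappa^2p$ and $\|\E B\|\le\kappa^2$, the matrix Chernoff inequality \cite{Tropp} bounds the probability of $\|\sum B_{\omega_i}\|\ge6n\kappa^2$ by $p\,2^{-6n/p}$. So $\beta\lesssim n$ outside a rare event.

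If \eqref{action} adds $h$ to each of two random vectors $T,T'$, then $T-T'$ is constant on orbits. Lemma \ref{div} gives
\begin{equation}\label{toTV}
\TV(T,T')\lesssim\E\min\{1,\sqrt n|T-T'|\}+n^{-100}.
\end{equation}
This applies to both pairs in Lemma \ref{couple}. For the first pair we discard the rare invariant event that the set of minimisers is empty or unbounded.

\subsection{Replacement of one loss}

We use two classes of $C^1$ test functions:
\[
\text{(W)}\quad|\nabla g|\le\sqrt n;\qquad\qquad\text{(T)}\quad|g|\le1,\ \ |\nabla g|\le n^{10}.
\]
Class (T) is used only when $R=0$.

\begin{lemma}\label{step}
Let $l(\omega,\cdot)$ and $R$ be finite and smooth, and let $k_0\le k\le j<\min(2k,n)$. For $g$ in either class,
\[
|\E g(\theta_{j,k})-\E g(\theta_{j+1,k})|\lesssim\frac p{k\sqrt n}.
\]
\end{lemma}

\begin{proof}
Write $\xi=\xi_k$ and $\Sigma=kV$. The common part of the two objectives is $M(\theta)-\xi\cdot\theta$, where
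\[
M(\theta)=\sum_{i>j+1}l_i(\theta)+\frac j2\theta^TH\theta+\theta\cdot\sum_{k<i\le j}w_i'+R(\theta).
\]
Adding an independent copy of $\chi_0$ produces $\theta_{j,k}$, and adding one of $\chi_1$ produces $\theta_{j+1,k}$. Put
\[
\theta(\eta)=(\nabla M)^{-1}(\eta),\qquad K(\eta)=\nabla\theta(\eta)=\nabla^2M(\theta(\eta))^{-1}\preceq(\kappa/k)I.
\]
Choose $\rho_1\ge4\kappa\sqrt{kp}$ as in Section \ref{conv}, so that $|\xi|>\rho_1/2$ is rare. By \eqref{local} and \eqref{stab}, outside a rare event determined by $M$,
\begin{equation}\label{quasi}
|\theta(\eta)-\theta(\eta')|\lesssim(p+|\eta-\eta'|)/n\quad\text{for all }|\eta|,|\eta'|\le2\rho_1.
\end{equation}
Gaussian integration by parts and $k\ge p$ now give
\begin{equation}\label{trace}
\E\tr K(\xi)=\E\,(\Sigma^{-1}\xi)\cdot(\theta(\xi)-\theta(0))\lesssim\sqrt{\frac pk}\;\frac{p+\sqrt{kp}}n\lesssim\frac pn.
\end{equation}
This gains a factor $k/n$ over the pointwise bound on $K$.

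\smallskip
\emph{Step 1: an exact formula.} Fix $\chi=\chi_\iota$, and let $\theta_t$ solve $\nabla M(\theta_t)+t\nabla\chi(\theta_t)=\xi$. Put $\eta_t=\nabla M(\theta_t)$. Then $\theta_t=\theta(\eta_t)$ and
\[
\frac d{dt}g(\theta_t)=-\nabla g(\theta_t)^TJ^{-1}Kw,
\]
where $K=K(\eta_t)$, and $w,J$ are evaluated at $\theta_t$.

By \eqref{local} we can choose $\rho_2$ as in Section \ref{conv} so that $|\theta_t|\le\rho_2$ outside a rare event. Then also $|\eta_t|=|\xi-tw|\le\rho_1$ outside a rare event. Let $\zeta(\eta,\theta)\in[0,1]$ be a smooth cutoff that equals $1$ on $\{|\eta|\le\rho_1,|\theta|\le\rho_2\}$ and vanishes outside $\{|\eta|\le2\rho_1,|\theta|\le2\rho_2\}$. We take $|\partial_\eta\zeta|\le2/\rho_1$ and $|\partial_\theta\zeta|\le2/\rho_2$. The velocity $d\theta_t/dt$ has $L^2$ norm at most $n^5$. So inserting the factor $\zeta(\eta_t,\theta_t)$ changes $\E\frac d{dt}g(\theta_t)$ by $O(n^{-30})$.

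Given $M$ and $\chi$, change the variable of integration from $\xi$ to $\eta=\eta_t$. The map $\eta\mapsto\xi=\eta+t\nabla\chi(\theta(\eta))$ is a diffeomorphism with Jacobian $\det J$. The Gaussian density at $\xi$ is $\cE$ times the Gaussian density at $\eta$. After this change, $\theta(\eta)$ and $K(\eta)$ do not depend on $\chi$, and we can average over $\chi$ as in \eqref{fields}. Rename $\eta$ as $\xi$, integrate over $t$, and subtract the results for $\iota=0,1$. The terms at $t=0$ cancel, and
\begin{equation}\label{flux}
\E g(\theta_{j+1,k})-\E g(\theta_{j,k})=\int_0^1\E\big\{\zeta\,\nabla g(\theta)\cdot(Ku+Z_0-Z_1)\big\}\,dt+O(n^{-30}).
\end{equation}
All functions on the right are evaluated at $(\xi,\theta(\xi),K(\xi))$.

\smallskip
\emph{Step 2: the term $Ku$.} Condition on $M$. Put $\gamma(\eta)=g(\theta(\eta))$ and $A(\eta)=(\zeta u)(\eta,\theta(\eta))$. The term in question is $\E\,\nabla\gamma(\xi)\cdot A(\xi)$. By Lemma \ref{first} and the chain rule,
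\[
\|\Sigma^{-1}\|\,|A|^2\lesssim\frac{p^2}{k^2n},\qquad\|\nabla A\|_{\HS}^2\lesssim\frac{p^2}{k^2n}+\frac pk\|K\|_{\HS}^2\lesssim\frac{p^2}{k^2n}+\frac p{k^2}\tr K.
\]
Lemma \ref{div}, the Cauchy--Schwarz inequality in $M$, and \eqref{trace} give
\[
|\E\,\nabla\gamma\cdot A|\lesssim\frac p{k\sqrt n}\,\big\|(\gamma(\xi)-c_M)1_{\{|\xi|\le2\rho_1\}}\big\|_2
\]
for any $c_M$ depending only on $M$. In class (T) take $c_M=0$.

In class (W), \eqref{quasi} says that $|\gamma(\eta)-\gamma(\eta')|\le\lambda(p+|\eta-\eta'|)$ on the ball of radius $2\rho_1$, with $\lambda\lesssim n^{-1/2}$. The function
\[
\bar\gamma(\eta)=\inf_{|\eta'|\le2\rho_1}\{\gamma(\eta')+\lambda|\eta-\eta'|\}
\]
is $\lambda$-Lipschitz and lies within $\lambda p\lesssim1$ of $\gamma$ on that ball. By the Gaussian Poincar\'e inequality its conditional variance is at most $\lambda^2\|\Sigma\|\lesssim1$. Take $c_M=\E(\bar\gamma(\xi)\mid M)$, and take $c_M=\gamma(0)$ on the rare event where \eqref{quasi} fails. In both classes the last norm is $\lesssim1$.

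\smallskip
\emph{Step 3: the terms $Z_\iota$.} In class (W), Lemma \ref{second} and \eqref{trace} show that they are $\lesssim\sqrt n\,\E\tr K/k\lesssim p/(k\sqrt n)$.

In class (T) we have $R=0$, and we apply \eqref{action} to the pair $(M,\xi)$. It moves $\theta(\xi)$ by $h$ and leaves $K(\xi)$ unchanged, since $K(\xi)$ is the inverse Hessian at the minimiser. On an orbit, starting from a base point $(\xi,\theta)$, the relevant vector field is therefore
\[
A(h)=(\zeta Z_\iota)(\xi+jHh,\ \theta+h,\ K)
\]
with $K$ fixed. Lemma \ref{second} gives $|A|\lesssim\tr K/k$ and
\[
\|\nabla A\|_{\HS}\lesssim\sqrt p\,\frac{\tr K}k\Big(1+\frac jk+\frac j{\rho_1}+\frac1{\rho_2}\Big)\lesssim\sqrt n\,\frac{\tr K}k.
\]
Apply Lemma \ref{div} on each orbit and average. The term is
\[
\lesssim\E\{(\sqrt\beta+\sqrt n)\tr K\}/k\lesssim p/(k\sqrt n).
\]
Together with Step 2 and \eqref{flux}, this proves the lemma.
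\end{proof}

\noindent\textbf{Proof of Theorems \ref{thTV} and \ref{thW}.} Suppose first that $l$ and $R$ are finite and smooth. For $j=\min(2k,n)$ pass from $\theta_{k,k}$ to $\theta_{j,k}$ by at most $k$ applications of Lemma \ref{step}. Then pass to $\theta_{j,j}$ by Lemma \ref{couple}, using \eqref{toTV} in class (T). This block costs $\lesssim p/\sqrt n$, and $O(\log n)$ blocks lead from $k_0$ to $n$. Hence in both classes
\[
|\E g(\theta_{k_0,k_0})-\E g(\thetat)|\lesssim p/\sqrt n.
\]
Any measurable $g$ with $|g|\le1$ falls into class (T) after convolution with $\ND(0,n^{-20}I)$. By \eqref{toTV} the convolution changes each of the two expectations by $\lesssim n^{-9}$. We conclude that
\begin{equation}\label{almost}
\begin{gathered}
W_1(\sqrt n\,\theta_{k_0,k_0},\sqrt n\,\thetat)\lesssim p/\sqrt n,\\
\TV(\theta_{k_0,k_0},\thetat)\lesssim p/\sqrt n\quad\text{if }R=0.
\end{gathered}
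\end{equation}

To remove the smoothness, mollify $l(\omega,\cdot)$ at radius $\tau$. Replace $R$ by its Moreau envelope with parameter $\tau$, mollified at radius $\tau^2$. Subtract affine functions, which tend to zero, to restore $\nabla\bar l(0)=0$ and $R\ge R(0)=0$. The gradients of the losses converge almost everywhere and stay bounded, so $H$ and $V$ converge as $\tau\to0$. For small $\tau$ the assumptions hold with $2\kappa$.

The objectives defining $\theta_{k_0,k_0}$ and $\thetat$ are uniformly strongly convex and epi-converge. So their minimisers converge in law. Both distances are lower semicontinuous under convergence in law, and \eqref{almost} holds for the original model.

It remains to pass from $\theta_{k_0,k_0}$ to $\thetah$ by Lemma \ref{couple}, which did not use smoothness. For total variation apply \eqref{toTV}. For $W_1$ note that on the exceptional rare event the two points are at distance at most $n$. \qed

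\subsection{The lower bound}\leavevmode

\noindent\textbf{Proof of Theorem \ref{thLow}.} Let $\sigma_i$ be fair signs, let $z_i$ be uniform on the sphere of radius $\sqrt{p-1}$ in $\R^{p-1}$, and let $g_i$ be standard normal, all independent. Consider regression with
\[
x_i=(1,\ z_i1_{\{\sigma_i=1\}}),\qquad y_i=\sigma_i+g_i,\qquad\omega_i=(\sigma_i,z_i).
\]
Use Huber's loss, equal to $u^2/2$ for $|u|\le\log n$ and linear beyond. By symmetry $\thetas=0$, and $H\succeq I/4$ for large $n$. By Remark \ref{regr} the assumptions hold with $\kappa=O(\log n)$.

With probability $1-O(1/n)$ we have
\[
\sum_ix_ix_i^T\succeq\frac n4I,\qquad\Big|\sum_ix_iy_i\Big|=O(\sqrt{np\log n}),\qquad\max_i|y_i|=O(\sqrt{\log n}).
\]
Since $p\le\sqrt n$, all least squares residuals are then $O(\sqrt{\log n})$. So on this event $\thetah$ equals the least squares estimator, for either choice of $R$.

Let $P$ be the orthogonal projection in $\R^n$ onto the last $p-1$ columns of the design. Put $\Pi=\mathbf1^TP\mathbf1$, $\alpha=\Pi/n$ and $S=\sum_i\sigma_i$. These columns vanish in the rows with $\sigma_i=-1$, so $P\sigma=P\mathbf1$. Given the $\omega_i$, the least squares intercept
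\[
\frac{\mathbf1^T(I-P)y}{n-\Pi}
\]
is therefore normal with mean $(S-\Pi)/(n-\Pi)$ and variance $1/(n-\Pi)$. The event $\Pi=n$ has probability at most $2^{-n}$ and is ignored.

Take $f(\theta)=\Phi(-\theta_1)$, where $\Phi$ is the normal distribution function. By symmetry $\E f(\sqrt n\,\thetat)=1/2$, while
\[
\E f(\sqrt n\,\thetah)=\E\,\Phi\Big(\frac{\Pi-S}{\sqrt{n(1-\alpha)(2-\alpha)}}\Big)+O\Big(\frac1n\Big)=\E\,\Phi\Big(\frac{\Pi-S}{\sqrt{2n}}\Big)+O\Big(\frac{1+\E\Pi}n\Big).
\]
Given $\sigma$, independent sign changes of the $z_i$ show that $\Pi$ has the law of $e^TPe$, for an independent vector $e$ of fair signs. Hence $\E\Pi\le p$.

The event $|S|\le2\sqrt n$ has probability at least $3/4$, and on it $P$ has rank $p-1$ almost surely. There $\E(\Pi\mid\sigma)=p-1$ and $\E(\Pi^2\mid\sigma)\le3(p-1)^2$. By the Paley--Zygmund inequality, $\Pi\ge(p-1)/2$ with conditional probability at least $1/12$. Since always $\Pi\ge0$,
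\[
\E\,\Phi\Big(\frac{\Pi-S}{\sqrt{2n}}\Big)\ge\E\,\Phi\Big(\frac{-S}{\sqrt{2n}}\Big)+\frac{c'p}{\sqrt n}=\frac12+\frac{c'p}{\sqrt n}
\]
with an absolute $c'>0$. The error $O(p/n)$ is absorbed for $n\ge n_0$. \qed

\begin{thebibliography}{99}

\bibitem{BBG} V.~Bentkus, M.~Bloznelis and F.~G\"otze. A Berry--Ess\'een bound for M-estimators. \emph{Scand. J. Statist.} \textbf{24} (1997).

\bibitem{BCP} J.~Bigot, E.~Cazelles and N.~Papadakis. Penalization of barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} \textbf{51} (2019).

\bibitem{Buzun} N.~Buzun. Gaussian approximation for penalized Wasserstein barycenters. arXiv:1904.00891 (2019).

\bibitem{CYZ} Z.-J.~Cai, J.-C.~Yang and Z.-S.~Zhang. Improved Berry--Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022 (2026).

\bibitem{CCE} G.~Carlier, E.~Chenchene and K.~Eichinger. Wasserstein medians: robustness, PDE characterization and numerics. arXiv:2307.01765 (2023).

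\bibitem{CMS} K.~Chaudhuri, C.~Monteleoni and A.~D.~Sarwate. Differentially private empirical risk minimization. \emph{J. Mach. Learn. Res.} \textbf{12} (2011).

\bibitem{EK} N.~El Karoui, D.~Bean, P.~J.~Bickel, C.~Lim and B.~Yu. On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} \textbf{110} (2013).

\bibitem{Fisher} R.~A.~Fisher. Two new properties of mathematical likelihood. \emph{Proc. Roy. Soc. London A} \textbf{144} (1934).

\bibitem{Geyer} C.~J.~Geyer. On the asymptotics of constrained M-estimation. \emph{Ann. Statist.} \textbf{22} (1994).

\bibitem{HeShao} X.~He and Q.-M.~Shao. On parameters of increasing dimensions. \emph{J. Multivariate Anal.} \textbf{73} (2000).

\bibitem{Kiefer} J.~Kiefer. On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} \textbf{38} (1967).

\bibitem{KnightFu} K.~Knight and W.~Fu. Asymptotics for lasso-type estimators. \emph{Ann. Statist.} \textbf{28} (2000).

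\bibitem{KM} S.~B.~Korada and A.~Montanari. Applications of the Lindeberg principle in communications and statistical learning. \emph{IEEE Trans. Inform. Theory} \textbf{57} (2011).

\bibitem{Ling} Z.~Ling. The multivariate Berry--Esseen theorem with an absolute constant. arXiv:2611.02195 (2026).

\bibitem{Louart} C.~Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034 (2026).

\bibitem{Portnoy} S.~Portnoy. Nearly root-$n$ approximation for regression quantile processes. \emph{Ann. Statist.} \textbf{40} (2012).

\bibitem{ShaoZhang} Q.-M.~Shao and Z.-S.~Zhang. Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli} \textbf{28} (2022).

\bibitem{Spokoiny} V.~Spokoiny. Penalized maximum likelihood estimation and effective dimension. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{53} (2017).

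\bibitem{Tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} \textbf{12} (2012).

\bibitem{Zhai} A.~Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} \textbf{170} (2018).

\bibitem{Zhilova} M.~Zhilova. Sharp and explicit Berry--Esseen inequalities over convex sets. arXiv:2611.13106 (2026).

\end{thebibliography}

\end{document}
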